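# When Is the Relative Rényi Kernel Entropy the Fréchet Distance?

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative Rényi kernel entropy (RRKE) was introduced to compare a generative model with data through their shared modes, as an alternative to the Fréchet distance (FD) underlying the FID score. We ask when the two scores actually differ. For arbitrary distributions with finite second moments, we show that $\sigma^2\,\mathrm{RRKE}$ tends to FD as the Gaussian kernel bandwidth $\sigma$ grows, and we find the leading term when FD vanishes. Our main result is that in high dimension the agreement begins long before the kernel becomes flat. For $d$-dimensional distributions with bounded covariance and bounded Poincaré constant after whitening, $\exp(-\mathrm{RRKE}/2)$ and $\exp(-\mathrm{FD}/2\sigma^2)$ differ by $O(\sqrt d/\sigma^2)$. A bandwidth $\sigma\gg d^{1/4}$ therefore suffices, although typical samples can lie $\sqrt d$ apart. This threshold is sharp. For mixtures, it follows that RRKE matches modes by their Fréchet distances.

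## 1 Introduction

Generative models are usually ranked by several scores at once, in the hope that each detects something the others miss. FID [2] depends on two distributions only through their means and covariances. The RRKE score of Jalali, Li and Farnia [1] is built from the quantum fidelity of two Gaussian-kernel covariance operators, and these operators determine the distributions completely. How much of this additional information does RRKE use?

The interpretation of RRKE in [1, Theorem 4] replaces each mode by a point mass. For modes of unit width in $\mathbb R^d$, its error term is small only if $\sigma\gg\sqrt d$, so that the kernel is nearly constant across each mode. This excludes bandwidths comparable to the distance between two samples from one mode. At smaller bandwidths, a sample's feature vector is concentrated on monomials of degree about $d/\sigma^2$, and one would expect the score to depend on moments of high order.

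We show that this expectation is wrong down to $\sigma\approx d^{1/4}$. Above that scale, RRKE sees a mode satisfying a Poincaré inequality only through its mean and covariance. No independence, symmetry or density is required. The contributions are:

- The large-bandwidth limit of RRKE, including a hierarchy of higher-order Fréchet distances for distributions with matching moments
- A non-asymptotic Gaussian approximation of the kernel covariance operator, which reduces RRKE to FD for $\sigma\gg d^{1/4}$
- A description of the shared modes counted by RRKE in this range
- Examples showing that the threshold is sharp and that effective rank cannot replace dimension

## 2 Related Work

The RKE and RRKE scores were proposed in [1]. Ospanov and Farnia [3] study the finite-sample convergence of kernel entropies, and Chen et al. [4] study optimal estimation of FID for Gaussian data. Our question concerns the relation between the population scores.

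Large-bandwidth limits in fixed dimension are known for kernel spectra [5], kernel PCA [6] and Gaussian-smoothed divergences [7]. The closest precedents for Theorem 1 are in optics, where a Gaussian-kernel covariance operator is the state of a photon from an incoherent source. Tsang [8] and Zhou and Jiang [9] analyze the scaling of the quantum Fisher information for the source's moments. Grace and Guha [10] express the leading quantum Chernoff exponent through second moments. The halving of the exponent in Theorem 1 is the effect found in these works. The theorem adds the exact coefficient for the fidelity of arbitrary, possibly singular, distributions in any dimension.

In high dimension, El Karoui [11] linearizes kernel matrices when the sample size is proportional to $d$, and Seddik et al. [12] prove Gaussian universality for Gram matrices of concentrated data. Dubova et al. [13] treat polynomial sample sizes for independent coordinates. These results concern sample matrices and their spectra. Theorem 2 approximates the whole population operator in a metric that dominates the trace norm, and allows $\sigma\ll\sqrt d$.

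Our proof borrows the integration of a Stein bound along a Gaussian interpolation from Ledoux, Nourdin and Peccati [14]. The Stein kernel is that of Courtade, Fathi and Pananjady [15], and applying the Poincaré inequality a second time follows Fathi [16]. The bound on Bures length by Fisher information is due to Braunstein and Caves [17]. The step specific to this problem is to interpolate through *complex* Gaussian noise, which controls the mixed derivatives that the kernel alone does not.

## 3 Preliminaries

### 3.1 Kernel Covariance and the RRKE Score

Let $k_\sigma(x,y)=\exp(-|x-y|^2/2\sigma^2)$. For $z\in\mathbb C^d$, define the unit vector
$$\phi(z)=e^{-|z|^2/2}\big(z^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^d}\in\ell^2 .$$
For real arguments, $k_\sigma(x,y)=\langle\phi(x/\sigma),\phi(y/\sigma)\rangle$. Put $C_X=\mathbb E[\phi(X/\sigma)\phi(X/\sigma)^*]$, and let $F(A,B)=\|\sqrt A\sqrt B\|_*$ denote the fidelity, where $\|\cdot\|_*$ is the nuclear norm. The order-$\frac12$ score of [1] is
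$$\mathrm{RRKE}_\sigma(X,Y)=-2\log F(C_X,C_Y).$$
By polar decomposition, $F(C_X,C_Y)$ is the nuclear norm of the integral operator $L^2(P_Y)\to L^2(P_X)$ with kernel $k_\sigma$.

### 3.2 Bures and Fréchet Distances

The Bures distance is given by $\mathcal B^2(A,B)=\operatorname{Tr}A+\operatorname{Tr}B-2F(A,B)$. On unit-trace operators, the Bures angle is $\theta=\arccos F$. Both are metrics, continuous in trace norm. We write $\theta_\sigma(X,Y)=\theta(C_X,C_Y)$ and use three standard facts [18, 19].

**(F1)** $\mathcal B^2(A,B)$ is the minimum of $\sum_\alpha\|f_\alpha-g_\alpha\|^2$ over families in a common Hilbert space with Gram matrices $A$ and $B$.

**(F2)** $F(A,B)$ is the infimum of $\sum_j\sqrt{\operatorname{Tr}(E_jA)\operatorname{Tr}(E_jB)}$ over finite families of orthogonal projections summing to $I$. The infinite-dimensional case follows from the matrix case by compression.

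**(F3)** $F$ is jointly concave, so $F(C_X,C_Y)\ge\mathbb E\,k_\sigma(X,Y)$ under every coupling.

By (F3), Jensen's inequality and $\cos\theta\le e^{-\theta^2/2}$,
$$\theta_\sigma(X,Y)^2\le\mathrm{RRKE}_\sigma(X,Y)\le W_2^2(P_X,P_Y)/\sigma^2. \tag{1}$$

The Fréchet distance, in the squared convention of FID, is
$$\mathrm{FD}(X,Y)=|\mu_X-\mu_Y|^2+\mathcal B^2(\Sigma_X,\Sigma_Y).$$
It equals $W_2^2$ between $X^G$ and $Y^G$, the Gaussian vectors with the same means and covariances as $X$ and $Y$ [20].

### 3.3 Poincaré Conditions

We model a single mode by a vector $X$ with covariance $\Sigma$ that satisfies one of the following for all smooth Lipschitz $f$.

**(P)** $\operatorname{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2$.

**(W)** $\operatorname{Var}f(X)\le\psi\,\mathbb E\langle\nabla f(X),\Sigma\nabla f(X)\rangle$ for some $\psi$ with $\psi\|\Sigma\|\le\kappa$.

Condition (W) is the Poincaré inequality after whitening. It implies (P), which in turn implies $\|\Sigma\|\le\kappa$. The output of an $L$-Lipschitz generator with standard Gaussian input satisfies (P) with $\kappa=L^2$. Every log-concave distribution satisfies (W) with $\psi\le C\log(d+1)$ [21].

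## 4 RRKE and the Fréchet Distance

### 4.1 The Large-Bandwidth Limit

Fix $r\ge1$. Suppose $X$ and $Y$ have finite moments of order $2r$, and equal moments up to degree $2r-2$. Polynomials of degree below $r$ then have the same $L^2$ norm under both laws.

Regress the vector $(x^\alpha/\sqrt{\alpha!})_{|\alpha|=r}$ on these polynomials in $L^2(P_X)$. Let $p_X$ be the fitted polynomial and $\Sigma_X^{(r)}$ the residual covariance. Define
$$\mathrm{FD}_r(X,Y)=\|p_X-p_Y\|_{L^2}^2+\mathcal B^2\big(\Sigma^{(r)}_X,\Sigma^{(r)}_Y\big).$$
This vanishes exactly when the moments agree up to degree $2r$. For $r=1$ the matching condition is empty, and $\mathrm{FD}_1=\mathrm{FD}$.

**Theorem 1.** *Under these assumptions,*
$$\lim_{\sigma\to\infty}\sigma^{2r}\,\mathrm{RRKE}_\sigma(X,Y)=\mathrm{FD}_r(X,Y).$$
*In particular, $\sigma^2\,\mathrm{RRKE}_\sigma\to\mathrm{FD}$ for all distributions with finite second moments, including empirical ones.*

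*Proof.* See Appendix A.1. □

Thus a first mismatch in the moments of degree $m$ appears at order $\sigma^{-2\lceil m/2\rceil}$.

### 4.2 RRKE at Moderate Bandwidth in High Dimension

Theorem 1 does not say how large $\sigma$ must be. For a single mode, the answer comes from the following approximation.

**Theorem 2.** *Let $X\in\mathbb R^d$ and $\sigma>0$. Under (W),*
$$\theta_\sigma(X,X^G)\le10\,\frac{\kappa\sqrt d}{\sigma^2}.$$
*Under (P), the same holds with $10$ replaced by $14+3\sqrt{\log_+(\sigma^2/\kappa)}$.*

*Proof.* See Appendix A.2. □

**Theorem 3.** *If $X,Y\in\mathbb R^d$ both satisfy (W), then for every $\sigma>0$,*
$$\Big|\arccos e^{-\mathrm{RRKE}_\sigma(X,Y)/2}-\arccos e^{-\mathrm{FD}(X,Y)/2\sigma^2}\Big|\le\varepsilon:=28\,\frac{\kappa\sqrt d}{\sigma^2}.$$
*If both satisfy (P), the same holds with $28$ replaced by $36+6\sqrt{\log_+(\sigma^2/\kappa)}$. In either case,*
$$\big|e^{-\mathrm{RRKE}_\sigma(X,Y)/2}-e^{-\mathrm{FD}(X,Y)/2\sigma^2}\big|\le\varepsilon .$$

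*Proof.* See Appendix A.3. □

Consequently $\mathrm{RRKE}_\sigma=\mathrm{FD}/\sigma^2+O(\varepsilon)$ whenever $\varepsilon\to0$ and $\mathrm{FD}/\sigma^2$ stays bounded. Under (W) with bounded $\kappa$, the error vanishes for $\sigma\gg d^{1/4}$. At the common choice $\sigma^2\asymp d$, it is $O(d^{-1/2})$.

### 4.3 Which Modes RRKE Counts as Shared

**Corollary 1.** *Let $P_X=\sum_{i=1}^k\omega_iP_i$ and $P_Y=\sum_{j=1}^k\eta_jQ_j$, where all components satisfy (W), or all satisfy (P). Put*
$$c_{ij}=\sqrt{\omega_i\eta_j}\,e^{-\mathrm{FD}(P_i,Q_j)/2\sigma^2}.$$
*Then, with $\varepsilon$ as in Theorem 3,*
$$\sum_ic_{ii}-\varepsilon\ \le\ e^{-\mathrm{RRKE}_\sigma(X,Y)/2}\ \le\ \sum_{i,j}c_{ij}+k\varepsilon .$$

*Proof.* See Appendix A.4. □

If the modes can be labelled so that the off-diagonal terms are negligible, the two sides agree as $k\varepsilon\to0$. RRKE then measures a weighted count of the pairs of modes whose Fréchet distance is $O(\sigma^2)$. Two modes with the same mean can be counted as different, while two modes with the same mean and covariance are counted as fully shared.

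## 5 Sharpness of the Guarantees

**Proposition 1.**

*(a) Let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$ and $Y\sim\mathcal N(0,I_d)$. Both satisfy (W) with $\kappa=12/\pi^2$, and $\mathrm{FD}(X,Y)=0$. As $\sigma\to\infty$, uniformly in $d$,*
$$\mathrm{RRKE}_\sigma(X,Y)=\Big(\big(1-\sqrt{2/5}\big)^2+o(1)\Big)\frac d{\sigma^4}.$$

*(b) For $n\ge2$ and $d=n+n^2$, there are $X,Y$ satisfying (P) with $\kappa=6$, with equal means and equal covariances of trace $2n-1$, such that $\mathrm{RRKE}_{\sqrt n}(X,Y)\ge0.29-4/n$.*

*Proof.* See Appendix A.5. □

In (a), $\theta_\sigma(X,Y)\asymp\min\{1,\sqrt d/\sigma^2\}$ for all $\sigma$ above an absolute constant. Under (W), Theorems 2 and 3 are therefore optimal up to a constant factor. Part (b) shows that under (P), the effective rank $\operatorname{Tr}\Sigma/\|\Sigma\|$ cannot replace $d$.

Sub-Gaussianity alone is also insufficient. The mixture $\frac12\delta_0+\frac12\mathcal N(0,2I)$ has zero Fréchet distance from $\mathcal N(0,I)$, but by Corollary 1 their RRKE diverges when $d^{1/4}\ll\sigma\ll\sqrt d$.

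## 6 Conclusion

Above the bandwidth $d^{1/4}$, what RRKE adds to FID on mixtures of Poincaré modes comes from the arrangement and weights of the modes. Within each mode it sees only the mean and covariance. Theorems 2 and 3 concern population scores and do not address sampling error. We also leave open whether the logarithmic factor under (P) is necessary.

# A Appendix

## A.1 Proof of Theorem 1

Put $t=\sigma^{-2}$ and $M_X^t=\big[\mathbb E\,X^{\alpha+\beta}e^{-t|X|^2}\big]_{|\alpha|,|\beta|\le r}$.

The trace of $C_X$ over the coordinates $|\alpha|>r$ is $\mathbb P(\mathrm{Poisson}(t|X|^2)>r)$. This is at most $\mathbb E\min\{(t|X|^2)^r,(t|X|^2)^{r+1}\}$, which is $o(t^r)$ by dominated convergence. By (F1), deleting these coordinates moves $C_X$ by $o(t^{r/2})$ in Bures distance. The same holds for $C_Y$. Since $\mathrm{RRKE}=-2\log(1-\mathcal B^2/2)$, it suffices to prove that
$$\Delta(t):=\min\sum_{|\alpha|\le r}\frac{t^{|\alpha|-r}}{\alpha!}\|f_\alpha-g_\alpha\|^2\longrightarrow\mathrm{FD}_r ,$$
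where the minimum is over families with Gram matrices $M_X^t$ and $M_Y^t$.

First note that, over families with Gram matrices $M_X^0$ and $M_Y^0$,
$$\mathrm{FD}_r=\min\Big\{\sum_{|\alpha|=r}\frac{\|f_\alpha-g_\alpha\|^2}{\alpha!}\ :\ f_\alpha=g_\alpha\text{ for }|\alpha|<r\Big\}. \tag{2}$$
Indeed, the projections onto the common span of the lower-degree vectors contribute $\|p_X-p_Y\|^2_{L^2}$. The orthogonal residuals are constrained only by their Gram matrices, so (F1) gives the Bures term.

*Lower bound.* Take a sequence $t\to0$ along which $\Delta(t)$ has a finite limit. Pass to a subsequence along which the joint Gram matrix of the minimizing families converges. The limit is realized by vectors with $f_\alpha=g_\alpha$ for $|\alpha|<r$, because the weights of those terms diverge. By (2), the limit of $\Delta(t)$ is at least $\mathrm{FD}_r$.

*Upper bound.* Order the monomials by degree. Apply Gram–Schmidt in $L^2(e^{-t|x|^2}P_X)$, skipping any monomial that depends linearly on its predecessors. The skipped set does not depend on $t$, and in degrees below $r$ it is the same for $X$ and $Y$.

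Let $L_X^t(\alpha,\cdot)$ be the coordinates of $x^\alpha$ in the resulting orthonormal system. They are a smooth function of the weighted moments of degree at most $2|\alpha|$, near the values of those moments at $t=0$. For $|\alpha|<r$, this function is the same for $X$ and $Y$.

For $j<r$, expand $e^{-t|x|^2}$ in $t$ through order $r-j-1$. The moment assumptions show that the weighted moments of $X$ and $Y$ of degree at most $2j$ differ by $O(t^{r-j})$. Hence
$$L_X^t(\alpha,\cdot)-L_Y^t(\alpha,\cdot)=O(t^{r-|\alpha|})\qquad(|\alpha|<r).$$

Take minimizers in (2), with Gram–Schmidt systems $(e_\beta)$ and $(e'_\beta)$. These systems coincide in degrees below $r$. The vectors
$$f^t_\alpha=\sum_\beta L^t_X(\alpha,\beta)e_\beta,\qquad g^t_\alpha=\sum_\beta L^t_Y(\alpha,\beta)e'_\beta$$
are admissible for $\Delta(t)$. Each term with $|\alpha|<r$ costs $O(t^{r-|\alpha|})$, and the terms with $|\alpha|=r$ sum to $\mathrm{FD}_r+o(1)$. □

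## A.2 Proof of Theorem 2

By scaling, translation and rotation, assume $\sigma=1$, $\mathbb EX=0$ and $\Sigma=\operatorname{diag}(\lambda_i)$. Discard the coordinates with $\lambda_i=0$. Both conditions then take the form
$$\operatorname{Var}f(X)\le\sum_p\gamma_p\,\mathbb E\Big|\frac{\partial f}{\partial x_p}(X)\Big|^2,\qquad\lambda_p\le\gamma_p\le\kappa, \tag{3}$$
with $\gamma_p=\psi\lambda_p$ or $\gamma_p=\kappa$. The inequality extends to complex-valued $f$. Put
$$\ell_i=\frac{\lambda_i}{\gamma_i}\le1,\qquad S(s)^2=\sum_i\frac{\ell_i}{(\ell_i+s)^2},\qquad J=\int_0^\infty\frac{S(s)}{\sqrt s}\,ds .$$
Steps 1–5 show that
$$\theta_1(X,X^G)\le3\kappa J. \tag{4}$$
Below, $\partial_i$ and $\bar\partial_i$ are the Wirtinger derivatives on $\mathbb C^d$, and inner products are linear in the second argument.

**Step 1: derivatives of an observable.** For a bounded self-adjoint operator $O$, define the real function $o(z)=\langle\phi(z),O\phi(z)\rangle$. Fix $z$, and consider the holomorphic map
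$$g(w)=e^{-|z|^2/2-\bar z\cdot w}\big((z+w)^\alpha/\sqrt{\alpha!}\big)_\alpha .$$
Direct calculation gives $\langle g(w),g(w')\rangle=e^{\bar w\cdot w'}$, so the vectors $\partial^\alpha g(0)/\sqrt{\alpha!}$ are orthonormal. Moreover,
$$o(z+w)=e^{-|w|^2}\langle g(w),Og(w)\rangle.$$
It follows that every derivative of $o$ is bounded, and that $\partial^\alpha o(z)=\langle O\phi(z),\partial^\alpha g(0)\rangle$. Bessel's inequality over $|\alpha|=2$ gives
$$\sum_{i,q}|\partial_i\partial_qo(z)|^2\le2\|O\phi(z)\|^2. \tag{5}$$

**Step 2: a Stein kernel.** By (3),
$$|\mathbb E[X_if(X)]|^2\le\lambda_i\sum_p\gamma_p\,\mathbb E|\partial f/\partial x_p|^2 .$$
As in [15], the Riesz representation theorem provides real functions $\tau_{ip}$ such that
$$\mathbb E[X_if(X)]=\sum_p\mathbb E\Big[\tau_{ip}(X)\frac{\partial f}{\partial x_p}(X)\Big],\qquad\sum_p\frac{\mathbb E\tau_{ip}^2}{\gamma_p}\le\lambda_i. \tag{6}$$
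Taking $f=x_p$ shows that $\mathbb E\tau_{ip}=\lambda_i\delta_{ip}$.

**Step 3: a complex interpolation.** For $s>0$, set
$$a_i=\frac1{\ell_i+s},\qquad m_i=\sqrt{\ell_ia_i},\qquad r_i=m_i\sqrt{\gamma_i}\ \le\ \rho:=\sqrt{\frac{\kappa}{1+s}}.$$
Let $Z_i=m_iX_i+\zeta_i$. Here the $\zeta_i$ are circular complex Gaussians, independent of each other and of $X$, with
$$\mathbb E|\zeta_i|^2=\lambda_i(1-m_i^2)=sr_i^2 .$$
Put $A_s=\mathbb E[\phi(Z)\phi(Z)^*]$. In trace norm, $A_s\to C_X$ as $s\to0$. As $s\to\infty$, it converges to an operator $A_\infty$ that depends only on $\Sigma$.

We have $\frac{d}{ds}m_i=-a_im_i/2$ and $\frac d{ds}\mathbb E|\zeta_i|^2=\lambda_ia_im_i^2$. The chain rule and the heat equation give
$$\frac d{ds}\operatorname{Tr}(OA_s)=-\operatorname{Re}\sum_ia_im_i\Big(\mathbb E[X_i\,\partial_io(Z)]-\lambda_im_i\,\mathbb E\,\bar\partial_i\partial_io(Z)\Big).$$
Apply (6) to $f=\mathbb E_\zeta\,\partial_io(Z)$, noting that $\partial/\partial x_p$ acts as $m_p(\partial_p+\bar\partial_p)$. With $h_{ip}(X)=\mathbb E_\zeta\,\bar\partial_p\partial_io(Z)$, we obtain
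$$\frac d{ds}\operatorname{Tr}(OA_s)=-\operatorname{Re}\sum_{i,p}a_im_im_p\Big(\mathbb E[\tau_{ip}\,\partial_p\partial_io(Z)]+\mathbb E\big[\tau_{ip}(h_{ip}-\mathbb Eh_{ip})\big]\Big). \tag{7}$$

**Step 4: bounding the derivative.** Let $V^2=\operatorname{Tr}(O^2A_s)=\mathbb E\|O\phi(Z)\|^2$, and let $b_{ip}=a_i\|\tau_{ip}\|_{L^2}/\sqrt{\gamma_i\gamma_p}$. Then, using (6),
$$a_im_im_p\|\tau_{ip}\|_{L^2}=r_ir_pb_{ip},\qquad\sum_{i,p}b_{ip}^2\le S^2 .$$
By (5) and Cauchy–Schwarz, the first part of (7) is at most $\sqrt2\,\rho^2SV$ in absolute value.

For the second part, define
$$u_{ip}^2=\sum_q\mathbb E_X\big|\mathbb E_\zeta\,\bar\partial_p\partial_i\partial_qo(Z)\big|^2 .$$
For a smooth function $H$ with bounded derivatives, Gaussian integration by parts reads $\mathbb E_\zeta[\zeta_pH(Z)]=sr_p^2\,\mathbb E_\zeta\,\bar\partial_pH(Z)$. The $\zeta_p$ are orthogonal, so Bessel's inequality gives
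$$\sum_psr_p^2\,|\mathbb E_\zeta\,\bar\partial_pH(Z)|^2\le\mathbb E_\zeta|H(Z)|^2 .$$
Apply this to each $H=\partial_i\partial_qo$, sum over $i,q$, and use (5):
$$\sum_{i,p}r_p^2u_{ip}^2\le2V^2/s. \tag{8}$$

The $x_q$-derivative of $h_{ip}$ is $m_q\,\mathbb E_\zeta\big[\bar\partial_p\partial_i\partial_qo+\partial_i\bar\partial_p\bar\partial_qo\big]$. Because $o$ is real, the second summand is the conjugate of $\bar\partial_i\partial_p\partial_qo$. A second application of (3) therefore gives
$$\|h_{ip}-\mathbb Eh_{ip}\|_{L^2}\le\rho\,(u_{ip}+u_{pi}).$$
By (8), the second part of (7) is at most
$$\rho^2\sum_{i,p}b_{ip}\,(r_pu_{ip}+r_iu_{pi})\le2\sqrt{2/s}\;\rho^2SV .$$
Adding the two parts and using $\sqrt2\,(2+\sqrt s)\le3(1+s)$, we find
$$\Big|\frac d{ds}\operatorname{Tr}(OA_s)\Big|\le v(s)\sqrt{\operatorname{Tr}(O^2A_s)},\qquad v(s)=\frac{3\kappa S(s)}{\sqrt s}. \tag{9}$$

**Step 5: the length of the path.** Take nonzero projections $E_j$ as in (F2), and put $p_j(s)=\operatorname{Tr}(E_jA_s)$. These numbers are positive, since $Z$ has a positive density and the vectors $\phi(z)$ span a dense subspace.

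At a fixed $s$, apply (9) with $O=\sum_j(\dot p_j(s)/p_j(s))E_j$. This gives $\sum_j\dot p_j^2/p_j\le v^2$. Hence $(\sqrt{p_j})_j$ moves on the unit sphere with speed at most $v/2$. Since the projections were arbitrary, (F2) gives
$$\theta(C_X,A_\infty)\le\frac12\int_0^\infty v(s)\,ds=\frac32\kappa J.$$
The Gaussian $X^G$ also satisfies (3), because $\lambda_p\le\gamma_p$, and it has the same endpoint $A_\infty$. The triangle inequality proves (4).

**Step 6: evaluating $J$.** Under (W), all the $\ell_i$ are equal, so $J\le\pi\sqrt d$. Since $3\pi<10$, the first claim follows.

Under (P), we may assume $\kappa<1$, as the claim is otherwise trivial. Set to zero every coordinate with $\lambda_i\le\kappa^2$, in both $X$ and $X^G$. By (1), this changes the angle by at most $2\kappa\sqrt d$. The remaining marginal satisfies (P), with all $\ell_i\in(\kappa,1]$.

We have $S\le\sqrt{d/\kappa}$ on $(0,\kappa)$ and $S\le\sqrt d/s$ on $(1,\infty)$. Each of these ranges contributes at most $2\sqrt d$ to $J$. Since $\int_0^\infty S^2\,ds\le d$, Cauchy–Schwarz bounds the contribution of $[\kappa,1]$ by $\sqrt{d\log(1/\kappa)}$. The total angle is thus at most $\kappa\sqrt d\,\big(14+3\sqrt{\log(1/\kappa)}\big)$. □

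## A.3 Proof of Theorem 3

Take $\sigma=1$ and write $D=\mathrm{FD}(X,Y)$. We may assume $\kappa\le1/16$, since otherwise $\varepsilon>\pi/2$. We first show that
$$(1-8\kappa)D\le\mathrm{RRKE}_1(X^G,Y^G)\le D. \tag{10}$$
The upper bound is (1). For the lower bound, continuity allows us to assume that both covariances are invertible.

Let $T\succ0$ solve $T\Sigma_XT=\Sigma_Y$. Write $m=\mu_X-\mu_Y$, $\tilde x=x-\mu_X$ and $\tilde y=y-\mu_Y$. Then
$$|x-y|^2=f_1(x)+f_2(y)+|T^{1/2}\tilde x-T^{-1/2}\tilde y|^2,$$
where
$$f_1=|m|^2+2m\cdot\tilde x+\tilde x^\top(I-T)\tilde x,\qquad f_2=-2m\cdot\tilde y+\tilde y^\top(I-T^{-1})\tilde y .$$
These functions satisfy $\mathbb Ef_1(X^G)+\mathbb Ef_2(Y^G)=D$. The kernel factors as
$$k_1(x,y)=\big\langle e^{-f_1(x)/2}\phi(T^{1/2}\tilde x),\ e^{-f_2(y)/2}\phi(T^{-1/2}\tilde y)\big\rangle .$$
Bounding the nuclear norm by the product of the two Hilbert–Schmidt norms gives
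$$F(C_{X^G},C_{Y^G})^2\le\mathbb Ee^{-f_1(X^G)}\;\mathbb Ee^{-f_2(Y^G)}.$$

Let $M=\Sigma_X^{1/2}(I-T)\Sigma_X^{1/2}=\Sigma_X-(\Sigma_X^{1/2}\Sigma_Y\Sigma_X^{1/2})^{1/2}$ and $b=\Sigma_X^{1/2}m$. Then $\|M\|\le\kappa$, $|b|^2\le\kappa|m|^2$, and
$$\|M\|_F^2\le\kappa\|(I-T)\Sigma_X^{1/2}\|_F^2=\kappa\,\mathcal B^2(\Sigma_X,\Sigma_Y).$$
The Gaussian integral, together with $y-\log(1+y)\le y^2$ for $|y|\le\frac12$, yields
$$\begin{aligned}\log\mathbb Ee^{-(f_1-\mathbb Ef_1)}&=\operatorname{Tr}M-\tfrac12\log\det(I+2M)+2b^\top(I+2M)^{-1}b\\&\le2\|M\|_F^2+4|b|^2\le4\kappa D.\end{aligned}$$
The same bound holds for $f_2$, which proves (10).

The function $G(y)=\arccos e^{-y/2}$ satisfies $yG'(y)=y/(2\sqrt{e^y-1})\le\frac12$. Hence (10) implies
$$|\theta_1(X^G,Y^G)-G(D)|\le\tfrac12\log\frac1{1-8\kappa}\le8\kappa .$$
Two applications of Theorem 2 and the triangle inequality give the stated bounds. The last assertion holds because the cosine is 1-Lipschitz. □

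## A.4 Proof of Corollary 1

Let $A_i$ and $B_j$ be the kernel covariance operators of $P_i$ and $Q_j$. The block rows $\mathbf A=[\sqrt{\omega_iA_i}]_i$ and $\mathbf B=[\sqrt{\eta_jB_j}]_j$ satisfy $\mathbf A\mathbf A^*=C_X$ and $\mathbf B\mathbf B^*=C_Y$. Therefore $F(C_X,C_Y)=\|\mathbf A^*\mathbf B\|_*$.

The nuclear norm of a block operator is at least the sum of the nuclear norms of its diagonal blocks, and at most the sum over all its blocks. Block $(i,j)$ has nuclear norm $\sqrt{\omega_i\eta_j}\,F(A_i,B_j)$. Apply Theorem 3 to each block, and use $\sum_i\sqrt{\omega_i\eta_i}\le1$ and $\sum_{i,j}\sqrt{\omega_i\eta_j}\le k$. □

## A.5 Proof of Proposition 1

(a) The uniform law on an interval of length $2\sqrt3$ has Poincaré constant $12/\pi^2$, the standard Gaussian has constant $1$, and the inequality tensorizes.

The kernel covariance operator of a product law is a tensor product, and fidelity is multiplicative. The score is therefore $d$ times its one-dimensional value. In one dimension the moments agree through degree 3, while $\operatorname{Var}(X^2/\sqrt2)=2/5$ and $\operatorname{Var}(Y^2/\sqrt2)=1$. Theorem 1 with $r=2$ gives the coefficient $(1-\sqrt{2/5})^2$.

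(b) Let $U$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Set
$$V=(UU^\top-I)/\sqrt n,\qquad X=(U,V),\qquad Y=(U,-V).$$
The vectors $U$ and $V$ are centered and uncorrelated, and $|V|^2=n-1$. Hence the means and covariances of $X$ and $Y$ agree, and the trace is $2n-1$. The sphere has Poincaré constant $n/(n-1)\le2$, and both embeddings stretch tangent vectors by $\sqrt3$. So (P) holds with $\kappa=6$.

Parametrize both supports by the sphere, and put $c=\langle u,u'\rangle/n$. At $\sigma^2=n$, the cross kernel is $e^{-2+2/n}e^{c-c^2}$. Each power $c^j$ is a positive semidefinite kernel of trace one.

The Taylor coefficients of $e^{c-c^2}$ are dominated in absolute value by those of $e^{c+c^2}$. The coefficients of $c^2$ are $-\frac12$ and $\frac32$ respectively. The absolute coefficients of $e^{c-c^2}$ therefore sum to at most $e^2-1$, and
$$F(C_X,C_Y)\le e^{2/n}(1-e^{-2}).$$
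Since $-2\log(1-e^{-2})>0.29$, the claim follows. □
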